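# A Short Proof of the Learning Guarantee for Deep Tensor Decomposition

Claude

*Autonomous unpublished manuscript*

**Abstract.** Oymak and Soltanolkotabi showed that a single rank-one tensor approximation approximately recovers all the kernels of a deep non-overlapping convolutional network with Gaussian inputs. We give a short, elementary proof of their main theorem at full strength. The sampling error is controlled by one scalar exponential inequality and one union bound, for every sample size. The population error is controlled by applying Cauchy–Schwarz once per layer. A few more lines give a population bound that is independent of the depth and covers ReLU activations.

## 1 Introduction

Learning guarantees for networks of arbitrary depth are scarce. One of them concerns the Deep Tensor Decomposition (DeepTD) algorithm of Oymak and Soltanolkotabi [1]. DeepTD arranges the empirical covariance between labels and inputs as a tensor, and estimates the kernels by the factors of its best rank-one approximation.

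The main theorem of [1] rests on two estimates. The first compares the empirical tensor with its population limit. It is proved there using Gaussian concentration, Orlicz norms, Bernstein's inequality, generic chaining for mixed tails and Dudley's integral, with a separate random tensor bound for the centering term. The second compares the population tensor with the outer product of the kernels. It is proved entry by entry, by decoupling the activation derivatives along each path from an input to the output.

In this paper we replace these arguments with two observations.

- A label times a Gaussian is in general only sub-exponential. After subtracting a multiple of the squared label in the exponent, however, it obeys a Gaussian-type bound at every scale. The subtracted term does not depend on the direction being tested, so one net is enough.
- The gradient of a pre-activation consists of independent blocks, so it has small variance in every direction. It is therefore nearly uncorrelated with the slope of the activation, and the mean gradient nearly factors at each layer.

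Besides elementary inequalities, we use only Gaussian integration by parts and the volume bound for nets of a sphere.

## 2 Problem formulation and models

We describe the model of [1] recursively. Fix a depth $D\ge2$, nonzero kernels $k^{(\ell)}\in\mathbb R^{d_\ell}$, and $1$-Lipschitz activations $\phi_\ell:\mathbb R\to\mathbb R$, for $1\le \ell\le D$.

- **Tensors and blocks.** A vector $x\in\mathbb R^{d_1\cdots d_\ell}$ splits into $d_\ell$ consecutive blocks $x[1],\dots,x[d_\ell]$ of equal length. We identify $x$ with the $d_1\times\dots\times d_\ell$ tensor whose slice with last index $j$ is $x[j]$. Thus $(u\otimes k)[j]=k_ju$. We write $\|\cdot\|$ for the Euclidean (Frobenius) norm.

- **Layers.** Let $f_0$ be the identity on $\mathbb R$. As functions of its receptive field, the input and output of any unit in layer $\ell$ are
$$
z_\ell(x)=\sum_{j=1}^{d_\ell}k^{(\ell)}_jf_{\ell-1}(x[j]),\qquad f_\ell(x)=\phi_\ell(z_\ell(x)). \tag{2.1}
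$$
The network is $f_D$, and its input dimension is $p=d_1\cdots d_D$.

- **Size parameters.** Set
$$
L_\ell=\prod_{i=1}^{\ell}\|k^{(i)}\|,\qquad L=L_D,\qquad m=\sum_{\ell=1}^Dd_\ell,\qquad d_{\min}=\min_\ell d_\ell,
$$
with $L_0=1$. By Cauchy–Schwarz and induction, $z_\ell$ and $f_\ell$ are $L_\ell$-Lipschitz.

- **Data.** We observe $n$ independent copies $(x_i,y_i)$ of $(x,y)$, where $x\sim\mathcal N(0,I_p)$ and $y=f_D(x)$. Inside an expectation or a variance, $z_\ell$ and $f_\ell$ are evaluated at a standard Gaussian vector of the appropriate dimension.

## 3 Algorithm: Deep Tensor Decomposition (DeepTD)

With $\bar y=\frac1n\sum_iy_i$, the empirical and population tensors are
$$
T_n=\frac1n\sum_{i=1}^n(y_i-\bar y)x_i,\qquad T=\mathbb E[yx].
$$
The spectral norm of a tensor $A$ is
$$
\|A\|_{\rm sp}=\max_{\|v_1\|=\dots=\|v_D\|=1}\langle A,v_1\otimes\dots\otimes v_D\rangle .
$$
DeepTD outputs unit vectors $\hat k^{(1)},\dots,\hat k^{(D)}$ that attain this maximum for $A=T_n$. As in [1], the guarantee concerns an exact maximizer and does not address the cost of finding one.

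## 4 Main results

We state the sampling estimate, then the population estimate, and then the learning guarantee that follows from them.

### 4.1 Concentration of the empirical tensor

**Theorem 4.1.** *For all $n\ge1$ and $t\ge0$, with probability at least $1-3e^{-t^2}-e^{-n}$,*
$$
\|T_n-T\|_{\rm sp}\le 74\,L\,\frac{\sqrt{m\log D}+t}{\sqrt n}.
$$

The chaining lemma in [1] assumes $n\ge m\log D$. Our argument needs no such condition.

### 4.2 Rank one approximation of the population tensor

The following quantities are those of [1].

**Definition 4.2 (Gain, diffuseness and smoothness).** The gain, the rank-one CNN tensor and the diffuseness parameter are
$$
\alpha=\prod_{\ell=1}^D\mathbb E[\phi_\ell'(z_\ell)],\qquad
T_{\rm CNN}=\alpha\bigotimes_{\ell=1}^Dk^{(\ell)},\qquad
\mu=\max_\ell\frac{\sqrt{d_\ell}\,\|k^{(\ell)}\|_\infty}{\|k^{(\ell)}\|}.
$$
The activations are *$S$-smooth* if each is differentiable and has an $S$-Lipschitz derivative.

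**Theorem 4.3.** *If the activations are $S$-smooth, then*
$$
\|T-T_{\rm CNN}\|\le L\,\frac{\mu S}{\sqrt{d_{\min}}}\sum_{\ell=1}^DL_\ell .
$$

This improves on [1, Theorem 4.7] by a factor of at least $\sqrt{8\pi}$. The same recursion gives the next result, which is not needed for the main theorem.

**Theorem 4.4.** *Suppose each activation is either differentiable or the ReLU, for which we set $\phi'=\mathbf 1_{(0,\infty)}$. Then, at every depth,*
$$
\|T-T_{\rm CNN}\|\le L\,\frac{6\mu}{\sqrt{d_{\min}}}.
$$

### 4.3 Learning the convolutional kernels

The following is [1, Theorem 4.8], with an explicit value for its absolute constant.

**Theorem 4.5 (Main theorem).** *In the model of Section 2, assume that the activations are $S$-smooth. For $n\ge1$ and $t\ge0$, put*
$$
\varepsilon=74\,\frac{\sqrt{m\log D}+t}{\sqrt n}+\sqrt{8\pi}\,\mu S\Big(\max_{1\le\ell\le D}L_\ell\Big)\frac{D}{\sqrt{d_{\min}}}.
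$$
*With probability at least $1-5e^{-\min(t^2,\,t\sqrt n,\,n)}$, we have*
$$
\|T_n-T_{\rm CNN}\|_{\rm sp}\le L\varepsilon
$$
*and, if $\alpha\ne0$,*
$$
\frac1L\prod_{\ell=1}^D\big|\langle k^{(\ell)},\hat k^{(\ell)}\rangle\big|\ge1-\frac{2\varepsilon}{|\alpha|}.
$$

The last inequality is printed in [1] with $\alpha$ in place of $|\alpha|$, which presumes a positive gain. The form above covers both signs.

By Theorem 4.4, the second term of $\varepsilon$ may be replaced by $6\mu/\sqrt{d_{\min}}$, and ReLU activations are then allowed. The authors of [1] expected an extension to ReLU. They also suggested that their requirement $d_{\min}\gtrsim D^2$ could be relaxed to $d_{\min}\gtrsim D$. In fact $d_{\min}\gtrsim\mu^2/\alpha^2$ suffices, although the gain $\alpha$ may itself decay with the depth.

## 5 Related work

**Neural networks:** The model, the algorithm and Theorem 4.5 are due to Oymak and Soltanolkotabi [1]. Our comparisons refer to the arXiv version of their paper. We keep their split into sampling and population errors, their use of Stein's identity, and their closing perturbation argument. Bruna [2] studies the same architecture as the multiscale single-index model. For fixed depth, random kernels and smoother activations, he obtains a much finer Edgeworth expansion of $T$. Both works start from the product of derivatives along a path, whereas we treat the whole gradient one layer at a time.

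**Random tensors and multiplier processes:** The product net is taken from Tomioka and Suzuki [3]. Their Corollary 1 treats multipliers that are independent of the random tensors, by conditioning on the multipliers and bounding their Euclidean norm once. Our multipliers are functions of the tensors, and Lemma 7.2 takes the place of that conditioning. Subtracting a quadratic term in the exponent is a standard device for self-normalized processes; see de la Peña, Klass and Lai [4]. Mendelson [5] treats dependent multipliers in far greater generality by chaining. The symmetrization in Lemma 7.1 is classical.

## 6 Conclusion

The DeepTD guarantee follows from a scalar exponential inequality and a one-layer variance computation. The resulting proof covers every sample size with explicit constants. It also shows that the population error can be bounded without smoothness and without a factor that grows with the depth.

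## 7 Proofs

### 7.1 Useful facts and a moment bound

We use two textbook facts.

- **Stein's identity.** If $f$ is Lipschitz and $x$ is standard Gaussian, then $\mathbb E[f(x)x]=\mathbb E[\nabla f(x)]$. This is integration by parts in each coordinate.
- **Volume bound** [6, Section 4.2]. The unit sphere of $\mathbb R^d$ contains a $\delta$-net with at most $(1+2/\delta)^d$ points.

The moment bounds we need come directly from (2.1).

**Lemma 7.1.** *For all $\ell$ and all $\lambda\in\mathbb R$, we have $\operatorname{Var}z_\ell\le L_\ell^2$ and $\mathbb E e^{\lambda(y-\mathbb Ey)}\le e^{\lambda^2L^2}$.*

**Proof.** Write $\Delta h=h(x)-h(x')$, where $x'$ is an independent copy of $x$. This variable is symmetric, and $\mathbb E(\Delta h)^2=2\operatorname{Var}h$. Since $|\Delta f_\ell|\le|\Delta z_\ell|$ and the blocks in (2.1) are independent,
$$
\operatorname{Var}f_\ell\le\operatorname{Var}z_\ell=\|k^{(\ell)}\|^2\operatorname{Var}f_{\ell-1},
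$$
$$
\mathbb Ee^{\lambda\Delta f_\ell}=\mathbb E\cosh(\lambda\Delta f_\ell)\le\mathbb E\cosh(\lambda\Delta z_\ell)=\prod_j\mathbb Ee^{\lambda k_j^{(\ell)}\Delta f_{\ell-1}}.
$$
Starting from $\operatorname{Var}f_0=1$ and $\mathbb Ee^{\lambda\Delta f_0}=e^{\lambda^2}$, induction gives the variance bound and $\mathbb Ee^{\lambda\Delta f_D}\le e^{\lambda^2L^2}$. Jensen's inequality in $x'$ finishes the proof. ∎

### 7.2 Concentration of the empirical tensor (Proof of Theorem 4.1)

Let $Y=(y-\mathbb Ey)/(\sqrt2L)$, and define $Y_i$ from $y_i$ in the same way. If $Z$ is a standard Gaussian independent of $Y$, Lemma 7.1 gives
$$
\mathbb Ee^{Y^2/4}=\mathbb Ee^{YZ/\sqrt2}\le\mathbb Ee^{Z^2/4}=\sqrt2 .
$$
By Markov's inequality, the event $\mathcal E=\{\sum_iY_i^2\le6n\}$ therefore fails with probability at most $2^{n/2}e^{-3n/2}\le e^{-n}$.

The key step is the following scalar inequality, proved in Section 7.2.1.

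**Lemma 7.2.** *Suppose $\mathbb Ee^{Y^2/4}\le\sqrt2$ and $G\sim\mathcal N(0,1)$, with arbitrary dependence between $Y$ and $G$. Then for every $\lambda\in\mathbb R$,*
$$
\mathbb E\exp\big(\lambda YG-2\lambda^2Y^2\big)\le\exp\big(\lambda\,\mathbb E[YG]+8\lambda^2\big).
$$

**One direction.** Fix $u>0$ and a tensor $V$ with $\|V\|=1$. The variables $G_i=\langle x_i,V\rangle$ are independent standard Gaussians. With bars denoting sample means,
$$
\frac{\langle T_n-T,V\rangle}{\sqrt2L}=\frac1n\sum_{i=1}^n\big(Y_iG_i-\mathbb E[Y_iG_i]\big)-\bar Y\bar G. \tag{7.1}
$$
Take $\lambda=\frac14\sqrt{u/n}$. Multiply the bound of Lemma 7.2 over the $n$ independent samples and apply Markov's inequality. Outside an event of probability $e^{-u}$, this gives
$$
\frac1n\sum_{i=1}^n\big(Y_iG_i-\mathbb E[Y_iG_i]\big)\le\frac{2\lambda}{n}\sum_{i=1}^nY_i^2+8\lambda+\frac{u}{\lambda n}.
$$
On $\mathcal E$, the right side is at most $9\sqrt{u/n}$, and $|\bar Y|\le\sqrt6$. Since $\bar G\sim\mathcal N(0,1/n)$, we also have $|\bar G|\le\sqrt{2u/n}$ outside an event of probability $2e^{-u}$. As $9+\sqrt{12}<13$, (7.1) yields
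$$
\mathbb P\Big(\mathcal E\cap\big\{\langle T_n-T,V\rangle>13\sqrt2\,L\sqrt{u/n}\big\}\Big)\le3e^{-u}. \tag{7.2}
$$

**All directions.** Choose a $\frac1{2D}$-net of the unit sphere of each $\mathbb R^{d_\ell}$ as in the volume bound. Let $\mathcal C$ be the set of outer products of net points, so that $|\mathcal C|\le(1+4D)^m\le D^{4m}$.

Replacing one unit factor by its nearest net point changes $\langle A,v_1\otimes\dots\otimes v_D\rangle$ by at most $\|A\|_{\rm sp}/(2D)$. Replacing all $D$ factors of a maximizer in turn shows that
$$
\|A\|_{\rm sp}\le2\max_{V\in\mathcal C}\langle A,V\rangle .
$$
Now take $u=4m\log D+t^2$, sum (7.2) over $\mathcal C$, and add $\mathbb P(\mathcal E^c)$ once. With probability at least $1-3e^{-t^2}-e^{-n}$,
$$
\|T_n-T\|_{\rm sp}\le26\sqrt2\,L\sqrt{u/n}\le74\,L\,\frac{\sqrt{m\log D}+t}{\sqrt n}.\qquad∎
$$

#### 7.2.1 Proof of Lemma 7.2

Completing the square gives $\lambda YG-2\lambda^2Y^2\le G^2/8$. The exponent is therefore at most $w=\min(\lambda YG,\,G^2/8)$. Since $|w|\le|\lambda YG|$, Taylor's theorem gives
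$$
e^w\le1+w+\tfrac12w^2e^{\max(w,0)}\le1+\lambda YG+\tfrac12\lambda^2Y^2G^2e^{G^2/8}.
$$
We have $\mathbb EY^4\le32(\mathbb Ee^{Y^2/4}-1)<14$ and $\mathbb E[G^4e^{G^2/4}]=12\sqrt2<17$. By Cauchy–Schwarz, the last term above has mean at most $\frac12\sqrt{14\cdot17}\,\lambda^2\le8\lambda^2$. Take expectations and use $1+a\le e^a$. ∎

### 7.3 Rank one approximation of the population tensor (Proof of Theorem 4.3)

Put $\kappa^{(\ell)}=k^{(\ell)}/\|k^{(\ell)}\|$ and $\rho=\mu/\sqrt{d_{\min}}$, so that $\|\kappa^{(\ell)}\|_\infty\le\rho$. The normalized gradients
$$
g_\ell=\nabla f_\ell/L_\ell,\qquad b_\ell=\nabla z_\ell/L_\ell
$$
have norm at most one. Let the slope $s_\ell=\phi_\ell'(z_\ell)\in[-1,1]$ have mean $a_\ell$ and standard deviation $\sigma_\ell$. Differentiating (2.1) gives
$$
g_\ell=s_\ell b_\ell,\qquad b_\ell(x)[j]=\kappa^{(\ell)}_j\,g_{\ell-1}(x[j]). \tag{7.3}
$$
Thus $\mathbb Eb_\ell=\mathbb Eg_{\ell-1}\otimes\kappa^{(\ell)}$, and
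$$
\mathbb Eg_\ell=a_\ell\,\mathbb Eg_{\ell-1}\otimes\kappa^{(\ell)}+\operatorname{Cov}(s_\ell,b_\ell). \tag{7.4}
$$
The blocks of $b_\ell$ are independent. Hence, for every $U$ with $\|U\|=1$,
$$
\operatorname{Var}\langle U,b_\ell\rangle=\sum_j\big(\kappa_j^{(\ell)}\big)^2\operatorname{Var}\langle U[j],g_{\ell-1}\rangle\le\rho^2\sum_j\|U[j]\|^2=\rho^2. \tag{7.5}
$$
By Cauchy–Schwarz,
$$
\|\operatorname{Cov}(s_\ell,b_\ell)\|=\max_{\|U\|=1}\operatorname{Cov}\big(s_\ell,\langle U,b_\ell\rangle\big)\le\rho\sigma_\ell .
$$
Define $e_\ell=\big\|\mathbb Eg_\ell-\bigotimes_{i\le\ell}(a_i\kappa^{(i)})\big\|$, with $e_0=0$ because $g_0=1$. Then (7.4) implies
$$
e_\ell\le|a_\ell|\,e_{\ell-1}+\rho\sigma_\ell . \tag{7.6}
$$
Since $\phi_\ell'$ is $S$-Lipschitz, $|\Delta s_\ell|\le S|\Delta z_\ell|$. By Lemma 7.1, it follows that $\sigma_\ell^2\le S^2\operatorname{Var}z_\ell\le S^2L_\ell^2$. As $|a_\ell|\le1$, we obtain $e_D\le\rho S\sum_{\ell=1}^D L_\ell$. Finally, Stein's identity gives $T=L\,\mathbb Eg_D$, so $\|T-T_{\rm CNN}\|=Le_D$. ∎

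### 7.4 Learning the convolutional kernels (Proof of Theorem 4.5)

The spectral norm is at most the Frobenius norm. Theorems 4.1 and 4.3 therefore give $\|T_n-T_{\rm CNN}\|_{\rm sp}\le L\varepsilon$, except with probability at most
$$
3e^{-t^2}+e^{-n}\le5e^{-\min(t^2,\,t\sqrt n,\,n)}.
$$
Let $\hat K=\bigotimes_\ell\hat k^{(\ell)}$, so that $\langle T_n,\hat K\rangle=\|T_n\|_{\rm sp}$. Since $\|T_{\rm CNN}\|_{\rm sp}=|\alpha|L$, on the same event we have
$$
|\alpha|\prod_{\ell=1}^D\big|\langle k^{(\ell)},\hat k^{(\ell)}\rangle\big|\ \ge\ \langle T_{\rm CNN},\hat K\rangle\ \ge\ \|T_n\|_{\rm sp}-L\varepsilon\ \ge\ |\alpha|L-2L\varepsilon .
$$
Dividing by $|\alpha|L$ completes the proof of the main theorem. ∎

### 7.5 Removing depth and smoothness (Proof of Theorem 4.4)

We keep the notation of Section 7.3. For the ReLU, (7.3) still holds almost everywhere. Indeed, $f_\ell$ is Lipschitz and hence differentiable almost everywhere. At such a point with $z_\ell\le0$, the function $f_\ell$ attains its minimum, so its gradient vanishes. Smoothness was used only to bound $\sigma_\ell$, so it remains to show that $e_D\le6\rho$. Since $e_D\le2$, we may assume $\rho\le\frac12$.

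Let $v_\ell\in[0,1]$ be the largest standard deviation of $\langle U,g_\ell\rangle$ over $\|U\|=1$, so that $v_0=0$. The sum in (7.5) is at most $\rho^2v_{\ell-1}^2$, which sharpens (7.6) to
$$
e_\ell\le|a_\ell|e_{\ell-1}+\rho\sigma_\ell v_{\ell-1}\le|a_\ell|e_{\ell-1}+\tfrac\rho2\big(\sigma_\ell^2+v_{\ell-1}^2\big).
$$
For $W=\langle U,b_\ell\rangle$, write $\langle U,g_\ell\rangle=s_\ell\,\mathbb EW+s_\ell(W-\mathbb EW)$. Since $|\mathbb EW|\le1$ and $|s_\ell|\le1$, this gives $v_\ell\le\sigma_\ell+\rho v_{\ell-1}$, and hence
$$
v_\ell^2\le2\sigma_\ell^2+\tfrac12v_{\ell-1}^2 .
$$
Set $P_\ell=e_\ell+\rho v_\ell^2$. Combining the last two displays with $\sigma_\ell^2\le1-a_\ell^2\le2(1-|a_\ell|)$ and $v_{\ell-1}\le1$, we find
$$
P_\ell\le|a_\ell|e_{\ell-1}+\rho v_{\ell-1}^2+\tfrac52\rho\sigma_\ell^2\le|a_\ell|\,P_{\ell-1}+(1-|a_\ell|)\,6\rho .
$$
Since $P_0=0$, induction gives $e_D\le P_D\le6\rho$. ∎
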